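# Optimal sequential sampling of the Cox–Ingersoll–Ross process for the Feller index

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when $n$ observations of a Cox–Ingersoll–Ross (CIR) diffusion on $[0,T]$ should be taken, each time being chosen from the earlier data, to learn the most about the Feller index $r$. The answer is to keep the noncentrality parameter of the transition law constant. For $r\ge1$ this rule is optimal up to two observations, for every $n$ and $T$. As $T\to\infty$ and $\Delta=T/n\to0$, the smallest fraction of the continuous-record information that is lost is asymptotic to $(b\Delta)^2/12$ for every $r>1$, where $b$ is the mean-reversion rate. At $r=1$ the best information is asymptotic to $n/(2\log(1/\Delta))$. For $r<1$ the index can be estimated efficiently at rate $\sqrt n$ from observations that end, asymptotically, at the first zero of the path. The proof combines a conservation law, valid for all designs, with a sign-change property of Bessel functions.

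*Keywords:* Cox–Ingersoll–Ross process, sequential design, Fisher information, score recovery, Feller condition

*2020 MSC:* Primary 62M05, 62L05; Secondary 62F12, 60J60.

## 1. Experiment and main statements

For $r,b>0$, let $\mathbb P_{r,b}$ be the law of the nonnegative solution of

$$dX_t=(r-bX_t)\,dt+\sqrt{2X_t}\,dW_t,\qquad X_0=x_0>0. \tag{1.1}$$

The model with drift $a-bx$ and known diffusion coefficient $\sqrt{2\sigma x}$ reduces to (1.1) on dividing by $\sigma$, with $r=a/\sigma$. Put $\nu=r-1$. Information about $r$ arrives fastest when $X$ is small, and a fixed grid cannot anticipate these periods. We ask what an observer who reacts to the data can gain.

A *design* is a sequence $0=\tau_0<\tau_1<\dots<\tau_N$ for which the decision to continue after step $k$ and the time $\tau_{k+1}$ are measurable with respect to $\mathcal G_k=\sigma(\xi,X_{\tau_1},\dots,X_{\tau_k})$. Here $\xi$ is an independent random seed. The *information* $\mathcal I(\tau)$ is the variance of the $r$-derivative of the exact log-likelihood, with $b$ and the sampling rule held fixed. We use two classes:

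- $\mathcal D(n,T)$ consists of the designs with $\tau_N=T$ and $\mathbb E_{r,b}N\le n$;
- $\mathcal D^\circ(n,T)$ consists of the designs with $\tau_N\le T$ and $N\le n$ surely.

Let $Y$ be a gamma variable with unit scale and shape $r+K$, where $K$ is Poisson with mean $u>0$. Its density is

$$f_{r,u}(y)=e^{-u-y}(y/u)^{\nu/2}I_\nu(2\sqrt{uy}).$$

With $s_{r,u}=\partial_r\log f_{r,u}$, define

$$m_r(u)=\mathbb E\log(Y/u),\qquad j_r(u)=\mathbb E[s_{r,u}(Y)^2],\qquad \gamma_r=-\inf_{u>0}m_r(u).$$

By Lemma 2.1, $\gamma_r=0$ for $r\ge1$ and $0<\gamma_r<\infty$ for $r<1$. For $d>-\gamma_r$, let $u_r^*(d)$ be the smallest root of $m_r(u)=d$, and set

$$\Phi_r(d)=j_r(u_r^*(d)),\qquad D_T=bT+\mathbb E_{r,b}\log(X_T/x_0).$$

Finally, let $\mathsf R(u)$ be the following rule:

$$\text{after observing the value }x,\text{ wait for the time }\ b^{-1}\log(1+bx/u). \tag{1.2}$$

**Theorem 1.1** (Main result). *Let $r,b>0$, $n\ge2$ and $D_T>0$; the last condition is automatic for $r\ge1$. Then*

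$$\Big(\frac{(n-1)D_T}{D_T+\gamma_r}-1\Big)\Phi_r\Big(\frac{D_T}n\Big)\le\sup_{\tau\in\mathcal D(n,T)}\mathcal I(\tau)\le n\,\Phi_r\Big(\frac{D_T}n\Big). \tag{1.3}$$

*The lower bound is achieved by a rule $\mathsf R(u)$ stopped at $T$. In particular, the supremum is asymptotic to $n\Phi_r(bT/n)$ whenever $n,T\to\infty$. As $d\downarrow0$,*

$$\Phi_r(d)=\begin{cases}\dfrac d{2(r-1)}\Big(1-\dfrac{d^2}{12}+o(d^2)\Big),&r>1,\\[2mm] \dfrac{1+o(1)}{2\log(1/d)},&r=1,\\[2mm] \Phi_r(0)+o(1),\quad\text{with }\Phi_r(0)>0,&r<1.\end{cases} \tag{1.4}$$

For $r>1$, the score of the continuous record has components $M^a_T=\int_0^T(2X_s)^{-1/2}dW_s$ and $M^b_T=-\int_0^T(X_s/2)^{1/2}dW_s$. From now on, $\Delta_n=T_n/n$.

**Theorem 1.2** (Sharp score recovery). *Let $r>1$, $T_n\to\infty$ and $\Delta_n\to0$. Then*

$$\inf_{\tau\in\mathcal D(n,T_n)}\frac1{T_n}\mathbb E\big|M^a_{T_n}-\mathbb E[M^a_{T_n}\mid\mathcal G_N]\big|^2\sim\frac{b^3\Delta_n^2}{24(r-1)}.$$

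*This is attained by the waiting times $\min(\lambda_nx,\sqrt{\lambda_n})$, for a suitable sequence $\lambda_n\sim b\Delta_n/(r-1)$. Under that design, the corresponding error for $M^b$ is $O(\Delta_n^2)$.*

The next two results concern estimation under a strict budget, with designs that do not know $r$.

**Theorem 1.3** (Local minimax risk). *Let $r,b>0$, $T_n\to\infty$ and $\Delta_n\to\Delta\in[0,\infty)$. Put $v_n=n\Phi_r(b\Delta_n)$. For every $H>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tau\in\mathcal D^\circ(n,T_n),\ \hat r}\ \sup_{0\le r'-r\le H/\sqrt{v_n}}\mathbb E_{r',b}\big[v_n(\hat r-r')^2\wedge H^2\big]\ge\frac1{1+4\pi^2/H^2}. \tag{1.5}$$

*In each of the following cases there are designs in $\mathcal D^\circ(n,T_n)$ and estimators, not depending on $r$, such that $\sqrt{v_n}(\hat r_n-r_n)\xrightarrow{\mathcal L}\mathcal N(0,1)$ under $\mathbb P_{r_n,b}$ whenever $r_n=r+O(v_n^{-1/2})$:*

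- *(a) $\Delta>0$, $r>0$, and $b$ is known;*
- *(b) $\Delta=0$, $r<1$, and $b$ is unknown;*
- *(c) $\Delta=0$, $r=1$, $v_n=o(T_n^2)$, and $b$ is unknown.*

**Theorem 1.4** (Estimation at the first zero). *Let $\zeta=\inf\{t:X_t=0\}$. There are designs with $n$ observations and estimators $\hat r_n$, depending on neither $r$ nor $b$, such that for all $b>0$ and $r_n\to r\in(0,1)$, under $\mathbb P_{r_n,b}$,*

$$\tau_n-\zeta\xrightarrow{\mathbb P}0,\qquad\sqrt n(\hat r_n-r_n)\xrightarrow{\mathcal L}\mathcal N\big(0,1/\Phi_r(0)\big).$$

The table compares these results with all deterministic grids, uniform or not, as $T\to\infty$ and $\Delta=T/n\to0$. The middle column is Proposition A.1.

| Quantity | Any deterministic grid | Best sequential design |
|---|---|---|
| Information, $r<1$ | $\le Cn\Delta^r$ | $\sim n\Phi_r(0)$ |
| Information, $r=1$ | $\le CT\log(1/\Delta)$ | $\sim n/(2\log(1/\Delta))$ |
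| Information lost, $1<r<3$ | $\ge cT\Delta^{r-1}$ | $\sim b^3T\Delta^2/(24(r-1))$ |

At $r=1$ the saving is exponential. Information $T^{3/2}$ costs of order $T^{3/2}\log T$ sequential observations, and at least $e^{c\sqrt T}$ deterministic ones.

*Relation to earlier work.* Ning (2026), extending Ben Alaya et al. (2020), proved local asymptotic normality on the uniform grid for $r>1$, with the continuous-record information. That grid is therefore optimal to first order when $r>1$ and $\Delta\to0$. Proposition 3.2 of Ning (2026) bounds the normalized recovery error by $C\Delta^{\eta/(\eta+2)}$ for $0<\eta<r-1$. Ning and Shimizu (2026) obtain $O(\Delta^2)$, without a lower bound, for CKLS models with elasticity in $(1/2,1)$, where all inverse moments are finite. Theorem 1.2 gives this order for the CIR process throughout $r>1$, with the best constant over all designs. Our Lemma 2.2 applies Ning's exact interval centering to the logarithm along a random grid.

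The closest design problem is that of Javeed and Hooker (2017), who maximize Fisher information over adaptive observation times of a diffusion by numerical dynamic programming. We are not aware of an earlier explicit solution for the CIR process, or of the rates in the last column of the table. Appendix B contains further comparisons.

## 2. CIR inputs and the one-step experiment

We use standard facts about CIR and squared Bessel processes; see Göing-Jaeschke and Yor (2003). Started from $x$, the process satisfies

$$\frac{X_t}{c_b(t)}\sim f_{r,u(x,t)},\qquad c_b(t)=\frac{1-e^{-bt}}b,\qquad u(x,t)=\frac{bx}{e^{bt}-1}\in\Big[\frac{xe^{-bt}}t,\frac xt\Big]. \tag{2.1}$$

Thus $\mathsf R(u)$ keeps $u(x,t)$ equal to $u$. Formulas for $b=0$ are understood as limits; in that case $\mathsf R(u)$ waits for the time $x/u$. The law $f_{r,u}$ has mean $r+u$, variance $r+2u$, and fourth central moment $O((r+u)^2+r+u)$. By (2.1), $D_T=m_r(u(x_0,T))$, and $D_T=bT+O(1)$ as $T\to\infty$, locally uniformly in $r$.

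Put $g_\nu=\log I_\nu$ and $Z=2\sqrt{uY}$. The next lemma is proved in Appendix A.1.

**Lemma 2.1** (One-step functionals). *The functions $m$ and $j$ are smooth in $(r,u)\in(0,\infty)^2$, and*

$$m_r(u)=-2\,\mathbb E[\partial_\nu g_\nu(Z)],\qquad j_r(u)=-\mathbb E[\partial^2_\nu g_\nu(Z)]>0. \tag{2.2}$$

*(i) Locally uniformly in $r$, each of $j_r(u)$, $\partial_rm_r(u)$ and $\operatorname{Var}(\log Y)$ lies in $(0,C/(1+u)]$.*

*(ii) As $u\to\infty$, $um_r(u)\to\nu$ and $2uj_r(u)\to1$, locally uniformly in $r$. Moreover, $\sup_uj_{r'}(u)/j_r(u)\to1$ as $r'\to r$. For $r>1$,*

$$\ell_r(u):=\frac{m_r(u)}{2\nu}-j_r(u)\sim\frac{\nu^2}{24u^3}\qquad(u\to\infty).$$

*(iii) We have $m_r(0+)=\infty$. If $r\ge1$, then $m_r'<0$ everywhere, and $m_1(u)=\int_u^\infty e^{-y}y^{-1}dy$. If $r<1$, then $m_r'<0$ until $m_r$ reaches a negative minimum, after which $m_r$ increases to zero.*

In particular, $m_r'(u_r^*(d))<0$, and $u_r^*(d)$ is jointly continuous in $(r,d)$.

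Let $\mathcal F_t$ be generated by $\xi$ and the path up to time $t$. For a design, write

$$x_k=X_{\tau_k},\qquad t_k=\tau_k-\tau_{k-1},\qquad u_k=u(x_{k-1},t_k),\qquad Y_k=x_k/c_b(t_k).$$

By the strong Markov property, $Y_k$ has conditional density $f_{r,u_k}$ given $\mathcal F_{\tau_{k-1}}$. Under $\mathsf R(u)$ the $Y_k$ are therefore independent and identically distributed. Since $Y_k/u_k=e^{bt_k}x_k/x_{k-1}$ and $(e^{bt_k}-1)/b=x_{k-1}/u_k$, summation gives

$$S_k:=\sum_{i\le k}\log\frac{Y_i}{u_i}=b\tau_k+\log\frac{x_k}{x_0},\qquad\frac{e^{b\tau_k}-1}b=x_0\sum_{i\le k}\frac{e^{S_{i-1}}}{u_i}. \tag{2.3}$$

**Lemma 2.2** (Conservation law). *If $\tau_N=T$ and $\mathbb EN<\infty$, then*

$$\mathbb E\sum_{k\le N}m_r(u_k)=D_T,\qquad\mathcal I(\tau)=\mathbb E\sum_{k\le N}j_r(u_k). \tag{2.4}$$

*For any sampling rule confined to $[0,T]$, possibly with $N=\infty$, and any $k$,*

$$\mathbb E\sum_{i\le k\wedge N}m_r(u_i)\le bT+\log(1+rT/x_0). \tag{2.5}$$

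*Proof.* The processes $S_k-\sum_{i\le k}m_r(u_i)$ and $\sum_{i\le k}s_{r,u_i}(Y_i)$, stopped at $N$, are martingales. By Lemma 2.1(i), their increments have bounded conditional variances, so both are bounded in $L^2$ when $\mathbb EN<\infty$. The terminal value of the second is the score, and $\mathbb ES_N=D_T$ by (2.3). This proves (2.4). For (2.5), stop the first martingale at $k\wedge N$, and use Jensen's inequality with $\mathbb Ex_{k\wedge N}\le x_0+rT$. □

Every design thus spends the same expected amount $D_T$. A step with noncentrality $u$ costs $m_r(u)$ and earns $j_r(u)$.

## 3. The information bound

We now show that it is best to spend equal amounts on all steps. A dot denotes $z\,\partial_z$. Put

$$w_\nu=\dot g_\nu,\qquad p_\nu=\partial_\nu w_\nu,\qquad q_\nu=\partial^2_\nu w_\nu.$$

**Lemma 3.1** (One sign change). *Let $\nu>-1$. Then $q_\nu>0$ on $(0,\infty)$. For each $\kappa>0$ there is $z_\kappa\in(0,\infty]$ such that $F=q_\nu-2\kappa p_\nu$ is negative on $(0,z_\kappa)$ and positive on $(z_\kappa,\infty)$.*

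*Proof.* The power series of $I_\nu$ has positive coefficients, so $g_\nu$ is strictly convex in $\log z$ and $w$ is strictly increasing. The series also gives $(w,p,q)\to(\nu,1,0)$ as $z\downarrow0$. Hence $F<0$ near zero. Bessel's equation reads $\dot w=z^2+\nu^2-w^2$. Differentiating it in $\nu$ and using $(I_\nu^2)^{\cdot}=2wI_\nu^2$, we obtain

$$(I_\nu^2p)^{\cdot}=2\nu I_\nu^2,\qquad(I_\nu^2q)^{\cdot}=2(1-p^2)I_\nu^2,\qquad(I_\nu^2F)^{\cdot}=2(1-p^2-2\kappa\nu)I_\nu^2. \tag{3.1}$$

*Nonnegative orders.* For $\nu>0$, the first identity gives $I_\nu^2p=\int_0^z(\nu/w)\,d(I_\nu^2)$. Therefore

$$\nu/w_\nu<p_\nu<1, \tag{3.2}$$

and $\dot p=2(\nu-wp)<0$. For $\nu=0$ the same identity gives $p=I_0^{-2}$. In both cases $p$ is strictly decreasing with values in $(0,1)$. The second identity now shows that $q>0$. In the third, the factor $1-p^2-2\kappa\nu$ is strictly increasing. So $I_\nu^2F$ first decreases and then increases, where either phase may be absent. Since it is negative near zero, the claim follows.

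*Negative orders.* Let $-1<\nu<0$ and $\mu=\nu+1$. The recurrences $w_\nu\mp\nu=zI_{\nu\pm1}/I_\nu$ give

$$w_\nu-\nu=\frac{z^2}{w_\mu+\mu},\qquad w_{\mu+1}+\mu+1=\frac{z^2}{w_\mu-\mu}.$$

Differentiating the first relation once in the order shows that $p_\nu<1$. Differentiating both twice gives

$$q_\nu=z^2\,\frac{2(1+p_\mu)^2-(w_\mu+\mu)q_\mu}{(w_\mu+\mu)^3},\qquad q_{\mu+1}=z^2\,\frac{2(1-p_\mu)^2-(w_\mu-\mu)q_\mu}{(w_\mu-\mu)^3}.$$

By (3.2) at order $\mu$,

$$\Big(\frac{1-p_\mu}{1+p_\mu}\Big)^2<\frac{1-p_\mu}{1+p_\mu}<\frac{w_\mu-\mu}{w_\mu+\mu}.$$

We already know that $q_{\mu+1}>0$. Consequently

$$q_\mu<\frac{2(1-p_\mu)^2}{w_\mu-\mu}<\frac{2(1+p_\mu)^2}{w_\mu+\mu},$$

which is the inequality $q_\nu>0$.

By (3.1), $I_\nu^2p_\nu$ is decreasing, so $\{p_\nu>0\}$ is an initial interval. On that interval $0<p_\nu<1$, and $I_\nu^2F$ is strictly increasing. Beyond it, $F\ge q_\nu>0$. □

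**Proposition 3.2** (Tangent inequality). *Let $r>0$, $d>-\gamma_r$ and $u_*=u_r^*(d)$. There are $\kappa>0$ and $\alpha\ge0$ such that*

$$j_r(u)\le\alpha+\kappa\,m_r(u)\quad\text{for all }u>0,\qquad\alpha+\kappa d=\Phi_r(d). \tag{3.3}$$

*Moreover, $\Phi_r(d)\le\Phi_r(\lambda d)\le\lambda\Phi_r(d)$ for $d>0$ and $\lambda\ge1$.*

*Proof.* The density of $Z$ is $e^{-u}(2u)^{-r}z^rI_\nu(z)e^{-z^2/(4u)}$. This is an exponential family with statistic $z^2$. For $h=O(1+|\log z|)$ we therefore have

$$\partial_u\mathbb E_u[h(Z)]=\operatorname{Cov}_u(h(Z),Z^2)/(4u^2). \tag{3.4}$$

Since $q_\nu>0$, the function $-\partial_\nu^2g_\nu$ is strictly decreasing, and $j_r'<0$. Set

$$\kappa=j_r'(u_*)/m_r'(u_*)>0,\qquad\alpha=j_r(u_*)-\kappa d,\qquad h=-\partial_\nu^2g_\nu+2\kappa\,\partial_\nu g_\nu-\alpha.$$

By (2.2), $\mathbb E_uh(Z)=j_r(u)-\kappa m_r(u)-\alpha$. This function and its derivative vanish at $u_*$. By (3.4), $\mathbb E_{u_*}[h\Lambda]=0$ for every affine function $\Lambda$ of $z^2$.

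We have $\dot h=-F$. By Lemma 3.1, $h$ is nonconstant and $\{h>0\}$ is an interval $(z_1,z_2)$. It is nonempty because $\mathbb E_{u_*}h=0$. If $z_1=0$ or $z_2=\infty$, some $\Lambda$ would be positive on this interval and nonpositive outside it, giving $\mathbb E_{u_*}[h\Lambda]>0$. Hence $0<z_1<z_2<\infty$.

Fix $u$. The ratio $\rho$ of the densities of $Z$ at $u$ and $u_*$ is convex in $z^2$. Let $\Lambda$ agree with $\rho$ at $z_1$ and $z_2$. Then $h(\rho-\Lambda)\le0$ everywhere, so

$$\mathbb E_uh=\mathbb E_{u_*}[h(\rho-\Lambda)]\le0.$$

This proves (3.3), and letting $u\to\infty$ gives $\alpha\ge0$. Finally, $\Phi_r$ increases because $j_r$ and $u_r^*$ decrease, and $\Phi_r(\lambda d)\le\alpha+\kappa\lambda d\le\lambda\Phi_r(d)$. □

*Proof of Theorem 1.1.* Apply (3.3) with $d=D_T/n$. By (2.4), every $\tau\in\mathcal D(n,T)$ satisfies

$$\mathcal I(\tau)\le\alpha\,\mathbb EN+\kappa D_T\le n\Phi_r(D_T/n).$$

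For the lower bound, put $d'=(D_T+\gamma_r)/(n-1)$ and $u=u_r^*(d')$. Run $\mathsf R(u)$, shortening the last step so that it ends at $T$. Then $u_k=u$ for $k<N$. Also $u_N\ge u$, so $-\gamma_r\le m_r(u_N)\le d'$. Inequality (2.5) shows that $\mathbb EN<\infty$, and (2.4) gives

$$(\mathbb EN-1)d'-\gamma_r\le D_T\le d'\,\mathbb EN.$$

Thus $D_T/d'\le\mathbb EN\le n$. Since $\mathcal I(\tau)\ge(\mathbb EN-1)\Phi_r(d')$ and $d'\ge D_T/n$, we obtain (1.3).

The asymptotic equivalence follows from $D_T\sim bT$ and the last assertion of Proposition 3.2. It remains to check (1.4), using Lemma 2.1. For $r>1$, we have $u_r^*(d)\sim\nu/d$ and $\Phi_r(d)=d/(2\nu)-\ell_r(u_r^*(d))$, where the last term is asymptotic to $d^3/(24\nu)$. For $r=1$, the relation $m_1(u)\sim e^{-u}/u$ gives $u_1^*(d)\sim\log(1/d)$. For $r<1$, the point $d=0$ is interior to the domain of $\Phi_r$. □

## 4. Optimal recovery of the continuous score

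In this section $r>1$. With $A_t=\int_0^tX_s^{-1}ds$, which is integrable, Itô's formula gives

$$2M^a_t=\log(X_t/x_0)+bt-\nu A_t,\qquad-2M^b_t=X_t-x_0-rt+b\int_0^tX_sds. \tag{4.1}$$

Hence the continuous-record information is $\mathbb E|M^a_T|^2=\mathbb EA_T/2=D_T/(2\nu)$.

**Lemma 4.1** (Loss identity). *If $\tau_N=T$ and $\mathbb EN<\infty$, then*

$$\mathbb E\big|M^a_T-\mathbb E[M^a_T\mid\mathcal G_N]\big|^2=\frac{D_T}{2\nu}-\mathcal I(\tau)=\mathbb E\sum_{k\le N}\ell_r(u_k). \tag{4.2}$$

*In particular, $\ell_r\ge0$.*

*Proof.* For $h>0$, the likelihood ratio of $\mathbb P_{r+h,b}$ to $\mathbb P_{r,b}$ on $\mathcal F_t$ is $e^{\eta_h}$, where $\eta_h=hM^a_t-h^2A_t/4$ (Ning, 2026, Lemma 2.1). As in Ning and Shimizu (2026, Lemma 3.2), the nonnegative variable $e^{\eta_h}-1-\eta_h$ has mean $h^2\mathbb EA_t/4$. Therefore $(e^{\eta_h}-1)/h\to M^a_t$ in $L^1$. Conditioning on $X_t$ gives

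$$\mathbb E[M^a_t\mid X_t]=s_{r,u(x_0,t)}(X_t/c_b(t)).$$

Now let $\delta_k=M^a_{\tau_k}-M^a_{\tau_{k-1}}$. Given $\mathcal F_{\tau_k}$, the law of the later observations depends only on $\mathcal G_k$. Thus

$$\mathbb E[\delta_k\mid\mathcal G_N]=\mathbb E[\delta_k\mid\mathcal G_k]=s_{r,u_k}(Y_k).$$

The series $\sum_{k\le N}\delta_k$ converges to $M^a_T$ in $L^2$, so $\mathbb E[M^a_T\mid\mathcal G_N]$ is the score of the design. Pythagoras' theorem and (2.4) give (4.2). Taking $N=1$ and varying $T$ shows that $\ell_r\ge0$. □

*Proof of Theorem 1.2.* Write $T=T_n$. By (4.2), (1.3) and (1.4), the mean-square error of every design is at least

$$\frac{D_T}{2\nu}-n\Phi_r(D_T/n)\sim\frac{D_T^3}{24\nu n^2}\sim\frac{b^3T\Delta_n^2}{24\nu}.$$

*The $r$-direction.* Take $t_k=\min(\lambda x_{k-1},\sqrt\lambda,T-\tau_{k-1})$ and let $\lambda\to0$. A step with $t_k=\lambda x_{k-1}$ has $u_k\le1/\lambda$. There are at most $T/\sqrt\lambda+1$ other steps. Since $m_r$ is positive and decreasing, (2.5) gives $\mathbb EN<\infty$, and then (2.4) gives

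$$\mathbb EN\le\frac{D_T}{m_r(1/\lambda)}+\frac T{\sqrt\lambda}+1=(1+o(1))\frac{bT}{\nu\lambda}.$$

We can therefore choose $\lambda=\lambda_n\sim b\Delta_n/\nu$ with $\mathbb EN\le n$.

Every step has $u_k\ge e^{-b\sqrt\lambda}/\lambda$. By Lemma 2.1(ii),

$$\ell_r(u_k)\le(1+o(1))\frac{\nu\lambda^2}{24}m_r(u_k)$$

with a deterministic $o(1)$. By (4.2) and (2.4), the error is at most $(1+o(1))\nu\lambda^2D_T/24$, which matches the lower bound.

*The $b$-direction.* In (4.1), replace each $B_k=\int_{\tau_{k-1}}^{\tau_k}X_sds$ by its conditional mean given $\mathcal F_{\tau_{k-1}}$, which is $\mathcal G_{k-1}$-measurable. The resulting errors are orthogonal. By (2.1), $\operatorname{Var}_x(X_s)\le2xs+rs^2$ and $\mathbb E_xX_s^3\ge x^3e^{-3bs}$. Since $t_k\le\lambda x_{k-1}$ and $t_k\le1$,

$$\operatorname{Var}(B_k\mid\mathcal F_{\tau_{k-1}})\le Ct_k^3x_{k-1}\le C\lambda^2t_kx_{k-1}^3\le C'\lambda^2\,\mathbb E\Big[\int_{\tau_{k-1}}^{\tau_k}X_s^3ds\Bigm|\mathcal F_{\tau_{k-1}}\Big].$$

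Third moments of $X$ are bounded in time, so the total error is $O(\lambda^2T)$. Conditional expectation given $\mathcal G_N$ does at least as well. □

## 5. Transfer from information to estimation

We again write $T=T_n$.

*Proof of (1.5).* Proposition 3.2 gives $v_n\ge\Phi_r(1)\min(n,bT)\to\infty$. Append an observation at $T$ if necessary, and take $\alpha,\kappa$ from (3.3) with $d=b\Delta_n$. Let $r'\in\Theta_n=[r,r+H/\sqrt{v_n}]$. Lemma 2.1 gives, uniformly in $u$ and $r'$,

$$j_{r'}\le(1+o(1))j_r\le(1+o(1))(\alpha+\kappa m_r)\le(1+o(1))(\alpha+\kappa m_{r'}).$$

By (2.4) under $\mathbb P_{r',b}$, the information at $r'$ is at most

$$(1+o(1))\big(\alpha(n+1)+\kappa(bT+O(1))\big)=(1+o(1))v_n,$$

uniformly over designs. Projecting $\hat r$ onto $\Theta_n$ makes its normalized squared error at most $v_n(\hat r-r')^2\wedge H^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean-square error below by the reciprocal of the average information plus the information of the prior. The squared-cosine prior on $\Theta_n$ has information $4\pi^2v_n/H^2$, and (1.5) follows. □

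At $r=1$ no design improves on the rate $T$, which explains the restriction in case (c). Indeed, (4.2) bounds the information by $CT^2$ on $[1+T^{-1},1+2T^{-1}]$, and the same inequality gives risk at least $cT^{-2}$ there.

**A two-stage scheme.** Suppose for now that $b\ge0$ is known. Let the true index be $r_n\to r$, and fix numbers $d_n\to d>-\gamma_r$. Put $n_0=\lceil n/\log n\rceil$ and $U=n^{1/4}$.

First take $n_0$ steps of $\mathsf R(U)$ and set $\tilde r=n_0^{-1}\sum_{k\le n_0}Y_k-U$. Then take $n-n_0$ steps of $\mathsf R(\tilde u)$, where $\tilde u=u^*_{\tilde r}(d_n)$, and set

$$\hat r_n=\tilde r+\frac1{(n-n_0)j_{\tilde r}(\tilde u)}\sum_{k>n_0}s_{\tilde r,\tilde u}(Y_k).$$

If $\tilde u$ is undefined, use $\tilde r=\tilde u=1$ in the second stage.

The pilot estimator is unbiased with variance $(r_n+2U)/n_0=o(n^{-2/3})$. Hence $G_n=\{|\tilde r-r_n|\le n^{-1/3}\}$ has probability tending to one. Uniformly on $G_n$,

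$$\tilde u\to u_r^*(d),\qquad m_{r_n}(\tilde u)=d_n+O(n^{-1/3}). \tag{5.1}$$

Given $\mathcal F_{\tau_{n_0}}$, the summands in $\hat r_n$ are independent and identically distributed. On $G_n$, Taylor expansion in the true parameter shows that their mean is $j_{\tilde r}(\tilde u)(r_n-\tilde r)+O(n^{-2/3})$. Their variance tends to $\Phi_r(d)$, and their fourth moments are bounded. Lyapunov's theorem gives

$$\sqrt n(\hat r_n-r_n)\xrightarrow{\mathcal L}\mathcal N(0,1/\Phi_r(d))\quad\text{given }\mathcal F_{\tau_{n_0}},\text{ uniformly on }G_n. \tag{5.2}$$

What remains is to control the duration of the scheme. By Doob's inequality and Lemma 2.1(i), the martingale part of $(S_k)_{k\le n}$ has maximum $O_{\mathbb P}(\sqrt n)$. The same holds conditionally for the second stage.

*Proof of Theorem 1.3(a).* Take $d_n=b\Delta_n-n^{-1/5}$, which tends to $b\Delta>0$. The first stage contributes $O(n_0/U)=O(n^{3/4})$ to the drift of $S$. By (5.1),

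$$\max_{k\le n}S_k\le bT-n^{4/5}+O_{\mathbb P}(n^{3/4}).$$

The second identity in (2.3) then gives $\mathbb P(\tau_n\le T)\to1$. Abandoning the scheme when it would pass $T$ does not affect (5.2). Finally, $v_n\sim n\Phi_r(b\Delta)$. □

*Proof of Theorems 1.4 and 1.3(b).* Whatever the true $b$, run the scheme designed for $b=0$, with $d_n=-n^{-1/5}$. Thus $t_k=x_{k-1}/U$ in the first stage, $t_k=x_{k-1}/\tilde u$ in the second, and $Y_k=x_k/t_k$. Let

$$G_n'=G_n\cap\{x_{n_0}\le e^{-n^{2/3}}\}.$$

*The second stage when $b=0$.* Since $n_0m_{r_n}(U)\sim\nu n^{3/4}/\log n$ and $\nu<0$, we have $\mathbb P_{r_n,0}(G_n')\to1$. On $G_n'$, the second-stage drift of $S$ is negative for large $n$, by (5.1). Hence (2.3) gives

$$\tau_n-\tau_{n_0}\le Cn\exp\{-n^{2/3}+O_{\mathbb P}(\sqrt n)\}.$$

So $\tau_n-\tau_{n_0}\le1/n$ with conditional probability tending to one, uniformly on $G_n'$.

*The first stage when $b=0$.* Imagine $\mathsf R(U)$ continued forever. By (2.3), its times increase to $\tau_\infty=x_0V_n$, where $V_n=U^{-1}\sum_{k\ge0}e^{S_k}$. The increments of $S$ have variance at most $C/U$. The Hájek–Rényi inequality gives

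$$\mathbb P\Big(\sup_k\frac{|S_k-km_{r_n}(U)|}{(1+k/U)^{2/3}}\ge y\Big)\le\frac C{y^2U}\sum_{k\ge1}(1+k/U)^{-4/3}\le\frac{3C}{y^2}.$$

Together with $Um_{r_n}(U)\to\nu<0$, this shows that $(V_n)$ is tight.

If $\tau_\infty>\zeta$, let $k_0$ be the first index with $\tau_{k_0}\ge\zeta$. The time $\tau_{k_0}$ is chosen before $\zeta$, so it is $\mathcal F_\zeta$-measurable, and

$$\tau_{k_0}-\zeta\le U^{-1}\sup_{s\le\zeta}X_s,\qquad\mathbb E[x_{k_0}\mid\mathcal F_\zeta]=r_n(\tau_{k_0}-\zeta).$$

The supremum is tight, since it exceeds $y>x_0$ with probability $(x_0/y)^{1-r_n}$. By the strong Markov property, $(\tau_\infty-\tau_{k_0})/x_{k_0}$ has the law of $V_n$. It follows that $\tau_{n_0}\le\tau_\infty\le\zeta+o_{\mathbb P}(1)$.

*Passage to $b>0$.* For every $r>0$ (Pitman and Yor, 1982),

$$\frac{d\mathbb P_{r,b}}{d\mathbb P_{r,0}}\Big|_{\mathcal F_t}=\exp\Big\{-\frac b2(X_t-X_0-rt)-\frac{b^2}4\int_0^tX_sds\Big\}\le e^{b(X_0+rt)/2}. \tag{5.3}$$

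For fixed $t,\varepsilon>0$, the events $\{\zeta\le t,\ \tau_{n_0}>\zeta+\varepsilon\}$ and $\{\tau_{n_0}\le t+\varepsilon\}\setminus G_n'$ belong to $\mathcal F_{t+\varepsilon}$. Their probabilities tend to zero for $b=0$, and hence for $b>0$ by (5.3).

For $b=0$, the hitting time of zero from $x$ has the law of $x/\Gamma$, where $\Gamma$ is gamma with shape $1-r_n$. By comparison, it is stochastically smaller for $b>0$. Thus $\zeta$ is tight under $\mathbb P_{r_n,b}$. Letting $t\to\infty$ gives $\mathbb P_{r_n,b}(G_n')\to1$ and $\tau_{n_0}\le\zeta+o_{\mathbb P}(1)$. The same hitting-time bound, applied from $x_{n_0}$, gives $\zeta\le\tau_{n_0}+o_{\mathbb P}(1)$.

Finally, apply (5.3) from the state $x_{n_0}$ with $t=1/n$. On $G_n'$, the conditional laws of the path on $[\tau_{n_0},\tau_{n_0}+1/n]$ under $b$ and under $0$ differ by $O(1/n)$ in total variation. Both the bound on $\tau_n-\tau_{n_0}$ and (5.2) therefore remain valid for $b>0$. This proves Theorem 1.4. Since $\tau_n$ is tight, $T\to\infty$ and $v_n\sim n\Phi_r(0)$, case (b) follows. □

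*Proof of Theorem 1.3(c).* Put $L=\log(1/\Delta_n)$. By (1.4), $v_n\sim n/(2L)$. The assumptions give $n/L=o(T^2)$, $\log n=o(T)$ and $LT=o(n)$.

*The design.* Spend $\lfloor T\rfloor=o(n)$ observations on the integer times. Let $\tilde b$ be their empirical mean divided by their empirical variance. The conditional means of $X_i$ and $X_i^2$ are polynomials in $X_{i-1}$ with leading coefficients $e^{-b}$ and $e^{-2b}$, and fourth moments are uniformly bounded. Summing the two martingale decompositions shows that the first two empirical moments are within $O_{\mathbb P}(T^{-1/2})$ of the invariant ones. The invariant mean and variance are $r_n/b$ and $r_n/b^2$, so $\tilde b-b=O_{\mathbb P}(T^{-1/2})$.

In parallel, take $n'=n-\lfloor T\rfloor$ steps with $t_k=\min(x_{k-1},1)/L$. The union of the two schedules, restricted to $[0,T]$, is a design. Indices below refer to the second schedule.

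Since $y/(e^y-1)\ge1-y/2$, all steps have $u_k\ge L-b/2$ for large $n$. Lemma 2.1 gives

$$m_{r_n}(u_k)\le m_1(L-b/2)+C|r_n-1|/L\le C\big(\Delta_n/L+(nL)^{-1/2}\big).$$

The martingale part of $S$ has variance $O(n/L)$. Hence $\max_{k\le n'}S_k=O_{\mathbb P}(T/L+\sqrt{n/L})=o_{\mathbb P}(T)$, and (2.3) gives $\tau_{n'}=o_{\mathbb P}(T)$.

*The estimator.* Let $\mathcal K=\{k\le n':x_{k-1}\le1,\ \tau_k\le T\}$, a predictable set. At most $LT$ steps within $[0,T]$ start above $1$, so $|\mathcal K|/n\to1$ in probability. Define

$$R(\beta)=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\frac{x_k-e^{-\beta t_k}x_{k-1}}{c_\beta(t_k)},\qquad\hat r_n=R(\tilde b).$$

At $\beta=b$ the summands are $Y_k-u_k$, with $L-b/2\le u_k\le L$. They have conditional mean $r_n$, variance $2L+O(1)$, and fourth central moment $O(L^2)$. The martingale central limit theorem gives $\sqrt{v_n}(R(b)-r_n)\xrightarrow{\mathcal L}\mathcal N(0,1)$.

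For general $\beta$, the $k$th summand is $(x_k-x_{k-1})\phi(\beta t_k)/t_k+\beta x_{k-1}$, where $\phi(y)=y/(1-e^{-y})$ satisfies $0\le\phi'\le1$. Its $\beta$-derivative is thus bounded by $x_k+x_{k-1}$. For $k\in\mathcal K$, this bound has conditional mean at most $(2L+r_n)t_k$. Therefore

$$R(\tilde b)-R(b)=O_{\mathbb P}(L\sqrt T/n)=o_{\mathbb P}(v_n^{-1/2}).\qquad\square$$

## Appendix A. Technical proofs

### A.1 One-step functionals

*Proof of Lemma 2.1.* By the power series, $g_\nu(z)-\nu\log z$ is smooth on $(-1,\infty)\times[0,\infty)$. Taking logarithms in Hankel's expansion (DLMF, Section 10.40) gives, with $\omega=4\nu^2$ and $z\to\infty$,

$$g_\nu(z)=z-\tfrac12\log(2\pi z)-\frac{\omega-1}{8z}-\frac{\omega-1}{16z^2}+\frac{(\omega-1)(\omega-25)}{384z^3}+O(z^{-4}).$$

The remainder is uniform for $\nu$ in compact subsets of $\mathbb C$. Cauchy's estimates allow differentiation in $\nu$, so

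$$\partial_\nu g_\nu=-\frac\nu z+O(z^{-2}),\qquad\partial_\nu^2g_\nu=-\frac1z+O(z^{-2}),\qquad\Big(\partial_\nu^2-\frac1\nu\partial_\nu\Big)g_\nu=\frac{\nu^2}{3z^3}+O(z^{-4}), \tag{A.1}$$

where the last formula is for $\nu>0$. In particular, each derivative $\partial_\nu^kg_\nu$ with $k\ge1$ is $O(1+|\log z|)$ on $(0,\infty)$, locally uniformly in $\nu>-1$. This justifies differentiation under the integral and shows that all moments of the score are locally bounded. Since

$$s_{r,u}(Y)=\tfrac12\log(Y/u)+\partial_\nu g_\nu(Z),$$

the identities $\mathbb Es=0$ and $\mathbb Es^2=-\mathbb E\partial_rs$ give (2.2). The Cramér–Rao inequality for $Y$ gives $j_r(u)\ge1/(r+2u)>0$.

(i) With $\psi$ the digamma function, $m_r(u)=\mathbb E\psi(r+K)-\log u$. Hence

$$\partial_rm_r(u)=\mathbb E\psi'(r+K)\le C\,\mathbb E(1+K)^{-1}\le C'/(1+u).$$

Revealing $K$ increases information, so $j_r(u)\le\mathbb E\psi'(r+K)$. Conditioning on $K$ and using the Poisson Poincaré inequality,

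$$\operatorname{Var}(\log Y)\le\mathbb E\psi'(r+K)+u\,\mathbb E(r+K)^{-2}\le C/(1+u).$$

(ii) As $u\to\infty$, $Z/(2u)\to1$ in probability and $\mathbb E\log^2Z=O(\log^2u)$. Also $\mathbb P(Y\le u/4)\le e^{u/4}\mathbb Ee^{-Y}\le e^{-u/4}$. By Cauchy–Schwarz, this event contributes an exponentially small amount to (2.2). On its complement $Z\ge u$, and (A.1) with bounded convergence gives the three asymptotic formulas, with the stated uniformity.

By (2.2), $j$ extends continuously to $u=0$, with value $\psi'(r)>0$. So $(1+u)j_r(u)$ is positive and jointly continuous on $(0,\infty)\times[0,\infty]$. This proves the assertion about $j_{r'}/j_r$.

(iii) The digamma formula gives $m_r(0+)=\infty$ and $m_r'(u)=\mathbb E(r+K)^{-1}-u^{-1}$. Equivalently,

$$-ue^um_r'(u)=1+\sum_{k\ge1}\frac\nu{\nu+k}\frac{u^k}{k!}.$$

The right side is positive for $\nu\ge0$, and equals $1$ for $\nu=0$. For $-1<\nu<0$ it decreases strictly from $1$ to $-\infty$. Since $m_r(\infty)=0$, the claims follow. □

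### A.2 Deterministic grids

**Proposition A.1.** *Consider a deterministic partition of $[0,T]$ into at most $n$ intervals, and let $\Delta=T/n\le1/2$. Then $\mathcal I\le Cn\Delta^r$ if $r<1$, and $\mathcal I\le CT\log(1/\Delta)$ if $r=1$. If $r>1$ and $T\ge2$, the error in (4.2) is at least $cT\Delta^{r-1}$. The positive constants depend only on $(r,b,x_0)$.*

*Proof.* With $y=\lambda/(1+\lambda c_b(s))$, (2.1) gives

$$\mathbb Ee^{-\lambda X_s}=\lambda^{-r}y^r\exp(-yx_0e^{-bs})\le C\lambda^{-r}.$$

For $s\le1$ the bound follows by maximizing over $y$, and for $s\ge1$ from $y\le1/c_b(1)$. Thus $\mathbb P(X_s\le x)\le Cx^r$ for all $s$ and $x$. Retaining only $K=0$ in the gamma mixture gives $\mathbb P(X_s\le x)\ge cx^r$ for $s\ge1$ and $x\le1$.

For $t\le1$, Lemma 2.1(i) and (2.1) yield

$$\mathbb Ej_r(u(X_s,t))\le C\,\mathbb E\min(1,t/X_s)\le C'\int_0^1\min\{1,(t/y)^r\}\,dy.$$

This is at most $Ct^r$ for $r<1$, and at most $Ct\log(1+1/t)$ for $r=1$. The same bounds hold for $t>1$ because $j_r$ is bounded. Both bounds are concave in $t$, so (2.4) and Jensen's inequality prove the first two claims.

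Let $r>1$. Adding the integer times can only reduce the error, and leaves at most $2n$ intervals, each of length at most one. Since $\ell_r(0+)=\infty$, there is $\bar u\le1$ with $\ell_r\ge1$ on $(0,\bar u]$. For $\tau_{k-1}\ge1$,

$$\mathbb E\ell_r(u_k)\ge\mathbb P(x_{k-1}\le\bar ut_k)\ge ct_k^r.$$

By (4.2) and convexity, the error is at least $c(T-1)^r(2n)^{1-r}$. □

## Appendix B. Related literature and scope

**Continuous records and random times.** Continuous-record inference is treated by Overbeck (1998) and Ben Alaya and Kebaier (2013). There the rate at $r=1$ is $T$, and for $r<1$ the observed information diverges at the first zero. Theorems 1.3 and 1.4 quantify what $n$ point observations can extract from these singularities. The sequential procedures of Ben Alaya et al. (2025) choose the duration of a continuous record. Aït-Sahalia and Mykland (2003) expand the cost of sampling at times independent of the process, and Duffie and Glynn (2004) construct estimators for state-dependent sampling intensities.

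**Adaptive approximation.** Li et al. (2027) use the same forward-adaptive class and expected budget for the strong approximation of the CIR process. They observe the driving Brownian motion with known parameters, so their objective and their optimal rates are different.

**Borrowed tools.** Waiting for a time proportional to the state is a discrete form of Lamperti's clock $\int ds/X_s$. The chord argument in Proposition 3.2 is the cut criterion of Karlin and Novikoff (1963). Riccati equations and recurrences are standard tools for Bessel ratios; see Segura (2021). Other convexity properties in the order are given by Baricz and Ponnusamy (2013).

**Scope.** We optimize the information for $r$ with $b$ held fixed. Cases (b) and (c) of Theorem 1.3 show that not knowing $b$ costs nothing there. When $b$ is unknown and either $\Delta>0$ or $r>1$, our bounds remain valid, but we do not determine the design that maximizes the efficient information. Designs that monitor the path between observations, or revisit earlier times, are not covered.

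## References

Aït-Sahalia, Y., Mykland, P.A. (2003). The effects of random and discrete sampling when estimating continuous-time diffusions. *Econometrica* 71, 483–549.

Baricz, Á., Ponnusamy, S. (2013). On Turán type inequalities for modified Bessel functions. *Proc. Amer. Math. Soc.* 141; arXiv:1010.3346.

Ben Alaya, M., Kebaier, A. (2013). Asymptotic behavior of the maximum likelihood estimator for ergodic and nonergodic square-root diffusions. *Stoch. Anal. Appl.* 31, 552–573.

Ben Alaya, M., Kebaier, A., Tran, N.K. (2020). Local asymptotic properties for Cox–Ingersoll–Ross process with discrete observations. *Scand. J. Stat.* 47; arXiv:1708.07070.

Ben Alaya, M., Ngô, T.B.T., Pergamenchtchikov, S. (2025). Truncated sequential guaranteed estimation for the Cox–Ingersoll–Ross models. arXiv:2504.04923.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 10.

Duffie, D., Glynn, P. (2004). Estimation of continuous-time Markov processes sampled at random time intervals. *Econometrica* 72, 1773–1808.

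Gill, R.D., Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Göing-Jaeschke, A., Yor, M. (2003). A survey and some generalizations of Bessel processes. *Bernoulli* 9, 313–349.

Javeed, A., Hooker, G. (2017). Timing observations of diffusions. arXiv:1709.00771.

Karlin, S., Novikoff, A. (1963). Generalized convex inequalities. *Pacific J. Math.* 13, 1251–1279.

Li, C., Qiao, Y., Zhang, S. (2027). The role of observation order in the optimal strong approximation of Cox–Ingersoll–Ross processes. arXiv:2612.44896.

Ning, B. (2026). Local asymptotic normality for Cox–Ingersoll–Ross drift parameters under high-frequency sampling and the strict Feller condition. arXiv:2611.19479.

Ning, B., Shimizu, Y. (2026). Local asymptotic normality for CKLS drift parameters under high-frequency sampling. arXiv:2612.12611.

Overbeck, L. (1998). Estimation for continuous branching processes. *Scand. J. Stat.* 25, 111–126.

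Pitman, J., Yor, M. (1982). A decomposition of Bessel bridges. *Z. Wahrsch. Verw. Gebiete* 59, 425–457.

Segura, J. (2021). Monotonicity properties for ratios and products of modified Bessel functions and sharp trigonometric bounds. arXiv:2105.02524.
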